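\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{indentfirst}

\newcommand{\Ob}{\mathit{Ob}}
\newcommand{\RS}{\mathit{RS}}
\newcommand{\n}{{\sim}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\three}{\mathbf{3}}
\newcommand{\sect}[1]{\par\bigskip\bigskip\noindent\textbf{#1}\par\nopagebreak\bigskip}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\eop}{\hfill$\square$\par\medskip}

\begin{document}

\noindent{\Large\textbf{Rough sets and lattices with involution:\\[2pt]
representation up to isomorphism}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} We characterize, up to isomorphism, the complete lattices with involution that consist of all the rough sets of a reflexive relation, or of a tolerance. Every completely distributive Kleene algebra comes from a reflexive relation, and for finite Kleene algebras we give a sharp bound on the number of objects. An arbitrary Kleene algebra is obtained by approximating the members of a field of sets, which need not be closed under the approximations. This extends Iturrioz's representation theorem for three-valued {\L}ukasiewicz algebras.

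\medskip

\noindent\textbf{Key Words:}

\noindent{\small Rough sets, reflexive relations, tolerances, Kleene algebras, three-valued {\L}ukasiewicz algebras, lattices with involution}

\sect{\S1. Introduction}

A rough set, in Pawlak's sense, is the pair formed by the lower and the upper approximation of a set of objects. Iturrioz \cite{It} proved that every three-valued {\L}ukasiewicz algebra embeds in the algebra of rough sets of an equivalence relation. Comer \cite{Co} has the corresponding result for regular double Stone algebras, and A.~Monteiro \cite{Mo} obtained every three-valued {\L}ukasiewicz algebra from a monadic Boolean algebra.

Embedding theorems are now known for Nelson algebras \cite{JR14a}, regular pseudocomplemented Kleene algebras \cite{JR18b} and Kleene algebras \cite{KB}. Less is known about the algebras that are isomorphic to the collection of \emph{all} rough sets of a relation. J\"arvinen and Radeleczki showed that a Kleene algebra on an algebraic lattice has this property if it is a Nelson algebra \cite{JR11}, or if it is regular pseudocomplemented \cite{JR18a}. For a general reflexive relation the rough sets need not form a lattice. Their completion was computed by Umadevi \cite{Um} and studied in \cite{JR23,JR24,JR26}, where conditions on the relation are given for it to lie in particular classes of algebras. To our knowledge, no abstract description of these lattices up to isomorphism has been given, and it was not known whether all finite Kleene algebras occur. We settle both questions.

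Notation and quoted results are in \S2. In \S3 we show that every Kleene algebra consists, up to isomorphism, of the rough sets of all the members of a field of sets, with respect to a reflexive relation. In the three-valued case the relation is an equivalence, and the theorems of Iturrioz and Monteiro are recovered. From \S4 on, all subsets are approximated. There we characterize the complete lattices with involution given by reflexive relations, by four first-order conditions, and those given by tolerances, by one further condition. Distributivity is not assumed. We deduce that every completely distributive Kleene algebra occurs. In \S5 we show that arbitrary joins and meets can be made coordinatewise exactly when the Kleene algebra has an algebraic lattice, and we find the number of objects needed for finite Kleene algebras in the worst case.

\sect{\S2. Preliminaries}

Let $R$ be a binary relation on a nonempty set $\Ob$ of objects, and let $R(o)=\{o' : oRo'\}$ be the \textbf{neighbourhood} of $o$. For $X\subseteq\Ob$ put $\neg X=\Ob-X$ and
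\[
LX=\{o : R(o)\subseteq X\},\qquad MX=\{o : R(o)\cap X\neq\emptyset\}=\neg L\neg X .
\]
The pair $(LX,MX)$ is the \textbf{rough set} of $X$. Rough sets are ordered by inclusion in both coordinates, and $\n(LX,MX)=(\neg MX,\neg LX)$ is the rough set of $\neg X$. If $\cF$ is a field of subsets of $\Ob$, then $\cF^{\ast}$ denotes the collection of the rough sets of all members of $\cF$. We write $\RS(\Ob,R)$ for $\cP(\Ob)^{\ast}$. A \textbf{tolerance} is a reflexive and symmetric relation.

A \textbf{lattice with involution} is a bounded lattice with an order reversing map $\n$ such that $\n\n x=x$. We always assume $0\neq1$, and isomorphisms must preserve $\n$. The involution is an \textbf{orthocomplementation} if $x\vee\n x=1$ for all $x$. A \textbf{Kleene algebra} is a distributive lattice with involution in which $x\wedge\n x\leq y\vee\n y$. The chain $\three=\{0,\frac12,1\}$ with $\n x=1-x$ is an example, and the homomorphisms into $\three$ separate the elements of any Kleene algebra (Kalman \cite{Ka}).

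When no neighbourhood is empty, the rough set of $X$ can be identified with its \textbf{membership function} $\mu_X:\Ob\to\three$, which is $1$ on $LX$, $0$ outside $MX$, and $\frac12$ elsewhere. Coordinatewise intersection, coordinatewise union and $\n$ then become the operations of $\three^{\Ob}$.

We use four known results.

\begin{itemize}
\item[(F1)] If every element of a complete lattice $T$ is both a join and a meet of elements of a subset $Q$, then $T$ is the Dedekind--MacNeille completion of $Q$ \cite{DP}. We call it simply the \textbf{completion}. If $Q$ is itself a complete lattice in the induced order, then $Q=T$.
\item[(F2)] If $a\not\leq b$ in a completely distributive (complete) lattice, then there are $c,d$ such that $c\not\leq b$, $a\not\leq d$, and every element is above $c$ or below $d$ (Raney \cite{Ra}).
\item[(F3)] If a distributive lattice and its dual are both algebraic, then the lattice is completely distributive and every element is a join of completely join-prime elements. Every complete sublattice of a power set is algebraic \cite{DP}.
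\item[(F4)] The edges of a graph with $k$ vertices can be covered by at most $\lfloor k^2/4\rfloor$ cliques (Erd\H{o}s, Goodman and P\'osa \cite{EGP}).
\end{itemize}

\sect{\S3. Rough sets and Kleene algebras}

A three-valued {\L}ukasiewicz algebra is a Kleene algebra with a possibility operator $\nabla$ (see \cite{It}). We only need to know that $\nabla a$ is complemented, that $a\leq\nabla a$, and that $\n a\wedge\nabla a=a\wedge\n a$. In $\three$ we have $\nabla0=0$ and $\nabla\frac12=\nabla1=1$. For the rough sets of an equivalence, $\nabla(LX,MX)=(MX,MX)$.

For $z\in\three^n$ let $C(z)\subseteq\{0,1\}^n$ be the set of tuples obtained by replacing each entry $\frac12$ of $z$ by $0$ or $1$. The next lemma is classical in switching theory, where it underlies Huffman's hazard-free circuits \cite{Hu}.

\head{Lemma 3.1.} For every $f:\{0,1\}^n\to\{0,1\}$ there is a term $\tau_f$ in $\wedge,\vee,\n,0,1$ such that, for $z\in\three^n$ and $i\in\{0,1\}$, we have $\tau_f(z)=i$ if and only if $f$ is constantly $i$ on $C(z)$.

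\head{Proof.} For $y\in\three^n$ let $\kappa_y$ be the meet of the variables $x_j$ with $y_j=1$ and of the terms $\n x_j$ with $y_j=0$. Then $\kappa_y(z)=1$ iff $C(z)\subseteq C(y)$, and $\kappa_y(z)=0$ iff $C(z)\cap C(y)=\emptyset$. Let $\tau_f$ be the join of all $\kappa_y$ with $C(y)\subseteq f^{-1}(1)$. Its value at $z$ is $1$ iff $C(z)\subseteq f^{-1}(1)$. Since these sets $C(y)$ cover $f^{-1}(1)$, the value is $0$ iff $C(z)\cap f^{-1}(1)=\emptyset$. \eop

\head{Theorem 3.1. First Representation Theorem.} For every Kleene algebra $A$ there are a set $\Ob$, a reflexive relation $R$ on $\Ob$ and a field $\cF$ of subsets of $\Ob$ such that $\cF^{\ast}$ is closed under coordinatewise intersection and union and is isomorphic to $A$. If $A$ is a three-valued {\L}ukasiewicz algebra, then moreover $R$ is an equivalence, $\cF$ is closed under $L$ and $M$, and the isomorphism preserves $\nabla$.

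\head{Proof.} Let $H$ be the set of Kleene homomorphisms $A\to\three$. For $p\in H$ and an arbitrary map $\varepsilon:A\to\{0,1\}$, write $p\sqsubseteq\varepsilon$ if $\varepsilon(a)=p(a)$ whenever $p(a)\neq\frac12$. Put
\[
\Ob=\{(p,\varepsilon) : p\sqsubseteq\varepsilon\},\qquad
(p,\varepsilon)\,R\,(q,\delta)\iff p\sqsubseteq\delta .
\]
This relation is reflexive. Let $\cF$ be the field generated by the sets $X_a=\{(p,\varepsilon)\in\Ob : \varepsilon(a)=1\}$, $a\in A$. Define $h:A\to\three^{\Ob}$ by $h(a)(p,\varepsilon)=p(a)$. Every $p\in H$ occurs in some object, so $h$ is an embedding by Kalman's theorem.

\medskip
\noindent(1) \emph{The image of $h$ is $\{\mu_X : X\in\cF\}$.}

Each $X\in\cF$ is defined by a condition $f(\varepsilon(a_1),\dots,\varepsilon(a_n))=1$, where $f$ is a Boolean function and the $a_j$ are distinct. The second coordinates of the objects in $R(p,\varepsilon)$ are exactly the maps $\delta$ with $p\sqsubseteq\delta$. The tuples $(\delta(a_1),\dots,\delta(a_n))$ therefore run through $C(p(a_1),\dots,p(a_n))$. By Lemma 3.1,
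\[
\mu_X(p,\varepsilon)=\tau_f(p(a_1),\dots,p(a_n))=p(\tau_f(a_1,\dots,a_n)).
\]
Thus $\mu_X$ is in the image of $h$. For $X=X_a$ we get $\mu_X=h(a)$. This proves (1), and with it the first assertion.

\medskip
Now let $A$ be a three-valued {\L}ukasiewicz algebra.

\medskip
\noindent(2) \emph{Every $p\in H$ preserves $\nabla$, and hence so does $h$.}

As $\nabla a$ is complemented, $p(\nabla a)$ is $0$ or $1$. If $p(a)\neq0$ it is $1$, because $a\leq\nabla a$. If $p(a)=0$, then $p(\nabla a)=p(\n a\wedge\nabla a)=p(a\wedge\n a)=0$.

\medskip
\noindent(3) \emph{$(p,\varepsilon)R(q,\delta)$ holds if and only if $p=q$.}

If $p\sqsubseteq\delta$ and $q\sqsubseteq\delta$, then $p(\nabla a)=\delta(\nabla a)=q(\nabla a)$ for all $a$. By (2), $p$ and $q$ take the value $0$ at the same elements. Applying this to $\n a$, they also take the value $1$ at the same elements, so $p=q$. The converse is clear.

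\medskip
Finally, if $\mu_X=h(a)$, then $MX=X_{\nabla a}$ by (2). Hence $\cF$ is closed under $M$ and under $L=\neg M\neg$. \eop

For general Kleene algebras, closure under the approximations cannot be added to the theorem.

\head{Proposition 3.1.} There is a Kleene algebra for which no field $\cF$ as in the first assertion of Theorem 3.1 is closed under $L$.

\head{Proof.} Let $D$ be a bounded distributive lattice that is not pseudocomplemented, for example the finite subsets of $\mathbb N$ together with $\mathbb N$. The pairs $(a,b)\in D^2$ with $a\wedge b=0$ form a Kleene algebra $A$, where $(a,b)\leq(c,d)$ means $a\leq c$ and $d\leq b$, and $\n(a,b)=(b,a)$. Suppose that $A\cong\cF^{\ast}$ as in the theorem, with $\cF$ closed under $L$.

In $\cF^{\ast}$ the inequality $x\leq\n x\vee y$ says that the first coordinate of $x$ is included in that of $y$. For $x=(a,b)$ and $y=(c,d)$ in $A$ it says that $a\leq c$. So the isomorphism has the form $(a,b)\mapsto(\iota a,\neg\iota b)$, where $\iota:D\to\cF$ is an embedding of bounded lattices.

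Given $a\in D$, we have $\neg\iota a\in\cF$, so $L\neg\iota a=\iota c$ for some $c$. Reflexivity gives $a\wedge c=0$. If $a\wedge b=0$, there is $X\in\cF$ with $LX=\iota a$ and $L\neg X=\iota b$. Then $\neg X\subseteq\neg\iota a$, whence $b\leq c$. Thus $c$ is the pseudocomplement of $a$, contrary to the choice of $D$. \eop

\sect{\S4. Rough sets and complete lattices with involution}

We turn to $\RS(\Ob,R)$, where every subset is approximated. It is convenient to use disjoint pairs, as in the constructions of Kalman \cite{Ka} and Sendlewski \cite{Se}; see \cite{CMM} for a recent version for Kleene algebras.

A \textbf{system} is a triple $(W,\cO,S)$, where $\cO$ is a family of subsets of $W$ that contains $\emptyset$ and $W$ and is closed under arbitrary unions, and $S$ is a subset of $W$ with $\{s\}\in\cO$ for all $s\in S$. Let $X^{\circ}$ be the largest member of $\cO$ included in a set $X$. Put
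\[
T(W,\cO,S)=\{(a,b)\in\cO^2 : a\cap b=\emptyset,\ S\subseteq a\cup b\},
\]
with $(a,b)\leq(c,d)$ iff $a\subseteq c$ and $d\subseteq b$, and with $\n(a,b)=(b,a)$. This is a complete lattice, in which
\[
\bigvee_i(a_i,b_i)=\Bigl(\bigcup_i a_i,\bigl(\bigcap_i b_i\bigr)^{\circ}\Bigr),\qquad
\bigwedge_i(a_i,b_i)=\Bigl(\bigl(\bigcap_i a_i\bigr)^{\circ},\bigcup_i b_i\Bigr).
\]
The pairs on the right cover $S$ because the singletons of $S$ lie in $\cO$.

The \textbf{system of a relation} $R$ is the following: $W$ is the union of all neighbourhoods, $\cO$ is the family of unions of neighbourhoods, and $S=\{w : \{w\}\in\cO\}$. The first lemma is Umadevi's theorem \cite{Um} in these coordinates.

\head{Lemma 4.1.} If $(W,\cO,S)$ is the system of a binary relation $R$ on $\Ob$, then $r(LX,MX)=(X^{\circ},(\neg X)^{\circ})$ defines an order embedding that preserves $\n$ and makes $T(W,\cO,S)$ the completion of $\RS(\Ob,R)$.

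\head{Proof.} We have $LX\subseteq LY$ iff $X^{\circ}\subseteq Y^{\circ}$. So $r$ is a well defined order embedding into $T(W,\cO,S)$, and it preserves $\n$. Let $(a,b)\in T(W,\cO,S)$. The set $X=a$ gives the pair $(a,(\neg a)^{\circ})$. If $w\in W-(a\cup b)$, then $w\notin S$, and $X=\{w\}$ gives the pair $(\emptyset,(W-\{w\})^{\circ})$. The join of all these pairs is $(a,b)$. Applying $\n$, every element is also a meet of values of $r$, and (F1) applies. \eop

\head{Lemma 4.2.} Let $(W,\cO,S)$ be a system with $W\neq\emptyset$.

(i) Let $\pi:\Ob\to W$ be onto, with one-element fibres exactly over $S$. If the unions of neighbourhoods of a relation $R$ on $\Ob$ are exactly the sets $\pi^{-1}(a)$, $a\in\cO$, then $\RS(\Ob,R)\cong T(W,\cO,S)$.

(ii) There are such $\pi$ and $R$ with $R$ reflexive and $|\Ob|\leq2|W|+|\cO|$.

\head{Proof.} (i) The members of $\pi^{-1}\cO$ with one element are the fibres over $S$. Hence $\pi^{-1}$ identifies $T(W,\cO,S)$ with the lattice given by the system of $R$, and it remains to show that $r$ is onto. Given $(a,b)\in T(W,\cO,S)$, let $X$ consist of $\pi^{-1}(a)$ and of one object from each fibre over $W-(a\cup b)$. These fibres have at least two objects. So the fibres included in $X$ are those over $a$, and the fibres included in $\neg X$ are those over $b$. Thus $r(LX,MX)=(\pi^{-1}(a),\pi^{-1}(b))$.

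(ii) As objects take the elements $s\in S$, the pairs $(w,i)\in(W-S)\times\{0,1\}$, and a new object $o_a$ for every $a\in\cO$ not included in $S$. Put $\pi(s)=s$ and $\pi(w,i)=w$, and choose $\pi(o_a)\in a-S$. Define $R(s)=\{s\}$, $R(w,i)=\Ob$ and $R(o_a)=\pi^{-1}(a)$. A member of $\cO$ included in $S$ is a union of singletons, so $R$ has the required property. \eop

Now let $A$ be a complete lattice with involution, and put
\[
t=\bigwedge_{x\in A}(x\vee\n x),\qquad\text{so that}\qquad \n t=\bigvee_{x\in A}(x\wedge\n x).
\]
We call $p\in A$ \textbf{decisive} if, for every $x\in A$, we have $p\leq x$ or $p\leq\n x$. Decisive elements lie below $t$, and an element below a decisive one is decisive. They will play the part of objects.

\head{Lemma 4.3.} Let $s$ be decisive and $s\not\leq\n t$. Then $s$ is the only decisive element that is not below $\n s$. In particular, no decisive element is strictly above $s$.

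\head{Proof.} If $s\leq\n s$, then $s=s\wedge\n s\leq\n t$. Hence $s\not\leq\n s$. If $p$ is decisive and $p\not\leq\n s$, then also $s\not\leq\n p$. Since both are decisive, $p\leq s$ and $s\leq p$. \eop

We consider four conditions on $A$. The second is an analogue of Moisil's determination principle.

\begin{itemize}
\item[(D1)] $(x\vee y)\wedge t=(x\wedge t)\vee(y\wedge t)$.
\item[(D2)] If $x\wedge t=y\wedge t$ and $\n x\wedge t=\n y\wedge t$, then $x=y$.
\item[(D3)] Every element below $t$ is the join of the decisive elements below it.
\item[(D4)] If each decisive element is below $u$ or below $v$, then there is $x$ with $x\wedge t\leq u$ and $\n x\wedge t\leq v$.
\end{itemize}

\head{Theorem 4.1. Second Representation Theorem.} For a complete lattice with involution $A$ the following are equivalent:
\begin{itemize}
\item[(a)] $A\cong\RS(\Ob,R)$ for some reflexive relation $R$;
\item[(b)] $A$ is isomorphic to the completion of $\RS(\Ob,R)$ for some binary relation $R$;
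\item[(c)] $A$ satisfies (D1)--(D4).
\end{itemize}
If these hold and $A$ is finite, then at most $3|A|$ objects are needed in (a).

\head{Proof.} Clearly (a) implies (b). Assume (b). By Lemma 4.1 we may take $A=T(W,\cO,S)$.

\medskip
\noindent(1) \emph{(D1) and (D2) hold.}

For $x=(a,b)$ we have $x\vee\n x=(a\cup b,\emptyset)$. Since $(S,\emptyset)\in A$, it follows that $t=(S,\emptyset)$ and $x\wedge t=(S-b,b)$. Thus taking the second coordinate is an order reversing isomorphism of $[0,t]$ onto $\cO$, and $x$ has the same second coordinate as $x\wedge t$. This gives (D2). For $y=(c,d)$, both sides of (D1) are below $t$ and have second coordinate $(b\cap d)^{\circ}$.

\medskip
\noindent(2) \emph{(D3) and (D4) hold.}

For $w\in W$ put $p_w=(S\cap\{w\},(W-\{w\})^{\circ})\in A$. For all $(a,b)\in A$,
\begin{equation}\tag{$\ast$}
p_w\leq(a,b)\iff w\notin b .
\end{equation}
As $a\cap b=\emptyset$, each $p_w$ is decisive. The join of the $p_w$ with $w\notin b$ is below $t$ and has second coordinate $b$. This proves (D3).

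Suppose that each $p_w$ is below $u$ or below $v$. Let $b$ and $a$ be the second coordinates of $u$ and $v$ respectively. They are disjoint by $(\ast)$. Then $x=(a\cup(S-b),b)$ belongs to $A$, and $x\wedge t=u\wedge t$ and $\n x\wedge t\leq v\wedge t$. This proves (D4). Note that both arguments use only the decisive elements $p_w$.

\medskip
Now assume (c). Let $W$ be the set of nonzero decisive elements. By (D2) we have $t\neq0$, so $W\neq\emptyset$ by (D3). Put
\[
\beta(x)=\{p\in W : p\not\leq x\},\qquad \cO=\{\beta(x) : x\in A\},\qquad S=\beta(\n t).
\]
The map $\beta$ turns arbitrary meets into unions, $\beta(0)=W$, and $\beta(x)=\beta(x\wedge t)$. By Lemma 4.3, $\beta(\n s)=\{s\}$ for $s\in S$. Hence $(W,\cO,S)$ is a system. By (D3),
\begin{equation}\tag{$\ast\ast$}
\beta(z)\subseteq\beta(x)\iff x\wedge t\leq z .
\end{equation}
Define $h(x)=(\beta(\n x),\beta(x))$.

\medskip
\noindent(3) \emph{$h$ is an embedding of $A$ into $T(W,\cO,S)$.}

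The two coordinates are disjoint because the elements of $W$ are decisive. Their union is $\beta(x\wedge\n x)$, which includes $S$. Clearly $h$ preserves $\n$, and it is one-one by $(\ast\ast)$ and (D2). By $(\ast\ast)$ and (D1),
\begin{align*}
\beta(z)\subseteq\beta(x)\cap\beta(y)&\iff(x\wedge t)\vee(y\wedge t)\leq z\\
&\iff(x\vee y)\wedge t\leq z\iff\beta(z)\subseteq\beta(x\vee y).
\end{align*}
So $\beta(x\vee y)=(\beta(x)\cap\beta(y))^{\circ}$. Also $\beta(\n(x\vee y))=\beta(\n x)\cup\beta(\n y)$. Hence $h$ preserves binary joins, and through $\n$ it preserves binary meets.

\medskip
\noindent(4) \emph{$h$ is onto.}

Let $(a,b)\in T(W,\cO,S)$, say $a=\beta(v)$ and $b=\beta(u)$ with $u,v\leq t$. Since $a\cap b=\emptyset$, each decisive element is below $u$ or below $v$. Take $x$ as in (D4). By $(\ast\ast)$, $h(x)=(a_1,b_1)$ with $a\subseteq a_1$ and $b\subseteq b_1$.

From $\n t\leq\n u$ we get $\beta(\n u)\subseteq S$. As $\beta(\n u)$ is disjoint from $b$, and $S\subseteq a\cup b$, it follows that $\beta(\n u)\subseteq a$. In the same way $\beta(\n v)\subseteq b$. Therefore
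\begin{align*}
h(x\vee u)&=(a_1,b_1)\vee(\beta(\n u),b)=(a_1,b),\\
h((x\vee u)\wedge\n v)&=(a_1,b)\wedge(a,\beta(\n v))=(a,b).
\end{align*}

Thus $A\cong T(W,\cO,S)$. Lemma 4.2 gives (a), and also the bound, because $W$ and $\cO$ have at most $|A|$ elements each. \eop

\head{Remark.} Conditions (D1)--(D4) are first-order, so they can be tested in polynomial time from the tables of a finite $A$. In a complete Boolean algebra $t=1$, the nonzero decisive elements are the atoms, and the conditions amount to atomicity, as in Tarski's characterization of power sets.

\medskip
The same system serves for tolerances. The orthocomplementation in the first half of the next proof is the one used in \cite{JR14b}.

\head{Theorem 4.2.} For a complete lattice with involution $A$ the following are equivalent:
\begin{itemize}
\item[(a)] $A\cong\RS(\Ob,R)$ for some tolerance $R$;
\item[(b)] $A$ is isomorphic to the completion of $\RS(\Ob,R)$ for some tolerance $R$;
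\item[(c)] $A$ satisfies (D1)--(D4), and the lattice $[0,t]$ admits an orthocomplementation.
\end{itemize}

\head{Proof.} Clearly (a) implies (b). Assume (b), and let $(W,\cO,S)$ be the system of $R$. Theorem 4.1 gives (D1)--(D4). By symmetry, $MY$ is the union of the neighbourhoods of the elements of $Y$. So $a^{\perp}=M\neg a$ defines an order reversing map of $\cO$ into itself, and $a^{\perp\perp}=MLa=a^{\circ}=a$. By reflexivity, $a\cup a^{\perp}=\Ob=W$. Hence $\cO$ is orthocomplemented, and so is its dual $[0,t]$.

Assume (c), and write $x\mapsto x'$ for an orthocomplementation of $[0,t]$. Let $\beta$ and $(W,\cO,S)$ be as in the second half of the proof of Theorem 4.1. For $p,q\in W$ put $pR_0q$ iff $q\not\leq p'$. This relation is symmetric, and it is reflexive because $p\neq0$. For $Y\subseteq W$,
\[
\bigcup_{p\in Y}R_0(p)=\bigcup_{p\in Y}\beta(p')=\beta\Bigl(\bigl(\textstyle\bigvee Y\bigr)'\Bigr).
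\]
By (D3) these unions are exactly the members of $\cO$. Let $\Ob$ be the disjoint union of $S$ and $(W-S)\times\{0,1\}$, with its projection $\pi$ onto $W$. Put $o_1Ro_2$ iff $\pi(o_1)R_0\pi(o_2)$. Then $R$ is a tolerance, and Lemma 4.2(i) gives (a). \eop

\head{Theorem 4.3.} A complete Kleene algebra is isomorphic to $\RS(\Ob,R)$ for a reflexive relation $R$ if and only if it satisfies (D3) and (D4). Every completely distributive Kleene algebra satisfies them.

\head{Proof.} Condition (D1) follows from distributivity. The Kleene law gives $\n t\leq t$. Under the hypotheses of (D2) we have $x\vee\n t=y\vee\n t$, hence $x\vee t=y\vee t$. Together with $x\wedge t=y\wedge t$ this gives $x=y$ by distributivity. The first assertion now follows from Theorem 4.1.

Let $A$ be completely distributive. For $y\leq t$,
\[
y=\bigwedge_{x\in A}\bigl((y\wedge x)\vee(y\wedge\n x)\bigr)
=\bigvee_{\varepsilon}\ \bigwedge_{x\in A}\bigl(y\wedge\varepsilon(x)\bigr),
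\]
where $\varepsilon$ runs through the maps with $\varepsilon(x)\in\{x,\n x\}$. Each meet on the right is decisive, so (D3) holds.

Let $u,v$ be as in the hypothesis of (D4), and put $x=\bigvee\{y : y\wedge t\leq u\}$. Then $x\wedge t\leq u$. Suppose that $\n x\wedge t\not\leq v$. By (F2) there are $c_1,d_1$ such that
\[
c_1\not\leq v,\qquad \n x\wedge t\not\leq d_1,
\]
and every element is above $c_1$ or below $d_1$. We have $\n d_1\wedge t\not\leq u$, since otherwise $\n d_1\leq x$, that is, $\n x\leq d_1$. By (F2) again, there are $c_2,d_2$ such that
\[
c_2\not\leq u,\qquad \n d_1\wedge t\not\leq d_2,
\]
and every element is above $c_2$ or below $d_2$.

The element $c_1\vee c_2$ is below neither $u$ nor $v$, so it is not decisive. Choose $y$ such that it is below neither $y$ nor $\n y$. Then each of $y,\n y$ is below $d_1$ or below $d_2$. If both are below the same $d_i$, then $t\leq d_i$. Otherwise we may assume $y\leq d_1$ and $\n y\leq d_2$, and then $\n d_1\leq d_2$. Each case contradicts the choice of $d_1$ or $d_2$. Hence (D4) holds. \eop

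For example, the Kleene algebra $[0,1]^I$ of all fuzzy subsets of a nonempty set $I$ is isomorphic to the lattice of all rough sets of a reflexive relation. Theorem 4.3 also covers every finite Kleene algebra. Without distributivity, embedding and isomorphism differ even for finite lattices. The following example was suggested by Lipparini's work on contact relations that are not given by overlap of sets \cite{Li}.

\head{Proposition 4.1.} There is a lattice with involution with $27$ elements that is a subalgebra of the lattice of all rough sets of a reflexive relation, but is isomorphic neither to the ordered set of all rough sets of a binary relation nor to its completion.

\head{Proof.} Let $W=\{1,2,3,4\}$, and let $\cO$ consist of the twelve subsets that are not singletons. We write $12$ for $\{1,2\}$, and so on. The lattice $T=T(W,\cO,\emptyset)$ has $29$ elements, and by Lemma 4.2 it comes from a reflexive relation. All elements strictly below $(12,34)$ or $(34,12)$ have empty first coordinate, so these two elements are join-irreducible. They are exchanged by $\n$, so they are also meet-irreducible. Removing them leaves a subalgebra $A$, in which $t=(\emptyset,\emptyset)$.

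If $(\emptyset,b)$ is decisive in $A$, then $b$ includes $13$ or $24$, and also $14$ or $23$. Hence $b$ has at least three elements and includes $12$ or $34$. So each decisive element is below $u=(\emptyset,12)$ or below $v=(\emptyset,34)$. The only $x\in T$ with $x\wedge t\leq u$ and $\n x\wedge t\leq v$ is $(34,12)$. Thus (D4) fails in $A$, and Theorem 4.1 applies. \eop

\sect{\S5. Rough sets and algebraic lattices}

In \S4 joins and meets of rough sets need not be coordinatewise. We now obtain coordinatewise operations for all Kleene algebras on algebraic lattices, without the Nelson or regularity assumptions of \cite{JR11,JR18a}. Objects attached to pairs of join-irreducible elements already appear, for the regular case, in \cite{JR18a}.

Let $A$ be a Kleene algebra on an algebraic lattice. The lattice is self-dual, so (F3) and Theorem 4.3 apply, and $A$ satisfies (D1)--(D4). Let $P$ be the set of completely join-prime elements below $t$. They are decisive, because $t\leq x\vee\n x$ for all $x$.

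A \textbf{cover} is a set $C$ of nonzero decisive elements below $\n t$ with the following property: whenever $p,q\in P$ (possibly equal) and $p\vee q$ is decisive and below $\n t$, some member of $C$ is above $p\vee q$. The set of all these joins is a cover.

\head{Lemma 5.1.} Let $C$ be a cover and let $\Ob$ be the disjoint union of $P$ and $C$. There is a reflexive relation $R$ on $\Ob$ such that $\RS(\Ob,R)$ is a complete sublattice of $\cP(\Ob)^2$ and is isomorphic to $A$.

\head{Proof.} Let $e(o)\in A$ be the element that the object $o$ stands for. Choose $k(o)\in P$ with $k(o)\leq e(o)$, taking $k(p)=p$ for the objects $p$ of the part $P$. Put $o_1Ro_2$ iff $k(o_1)\leq e(o_2)$. This relation is reflexive. Define
\[
j(x)=\bigl(\{o : k(o)\not\leq\n x\},\ \{o : k(o)\leq x\}\bigr).
\]
The map $j$ preserves $\n$. It sends arbitrary joins and meets to coordinatewise unions and intersections, since each $k(o)$ is completely join-prime. It is one-one by (F3) and (D2).

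For $X\subseteq\Ob$ let $u_X=\bigvee_{o\in X}e(o)$ and $v_X=\bigvee_{o\notin X}e(o)$. Both are below $t$, and
\[
LX=\{o : k(o)\not\leq v_X\},\qquad MX=\{o : k(o)\leq u_X\}.
\]
Say that $X$ \emph{matches} $x$ if $u_X=x\wedge t$ and $v_X=\n x\wedge t$. In that case $(LX,MX)=j(x)$, so two statements remain to be proved.

\medskip
\noindent(1) \emph{Every $X\subseteq\Ob$ matches some $x\in A$.}

Suppose that a decisive $w$ is below neither $u_X$ nor $v_X$. Choose $p,q\in P$ below $w$ with $p\not\leq u_X$ and $q\not\leq v_X$. Then $p\vee q$ is decisive. If $p\vee q\leq\n t$, it is below a member of $C$. If not, it equals $p$ or $q$ by Lemma 4.3. In both cases it is below some $e(o)$, hence below $u_X$ or $v_X$, a contradiction.

Next suppose that $u_X\wedge v_X\not\leq\n t$, and choose $p\in P$ with $p\leq u_X\wedge v_X$ and $p\not\leq\n t$. There are $o_1\in X$ and $o_2\notin X$ with $p\leq e(o_1)$ and $p\leq e(o_2)$. By Lemma 4.3, $e(o_1)=e(o_2)=p$. But $p\notin C$, so only one object stands for $p$, a contradiction.

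In the notation of the second half of the proof of Theorem 4.1, we have shown that $\beta(v_X)$ and $\beta(u_X)$ are disjoint and cover $S$. By step (4) there, $(\beta(v_X),\beta(u_X))=h(x)$ for some $x$. By $(\ast\ast)$, $X$ matches $x$.

\medskip
\noindent(2) \emph{Every $x\in A$ is matched by some $X\subseteq\Ob$.}

Put an object $c\in C$ into $X$ iff $c\leq x$. Put an object $p\in P$ into $X$ if $p\not\leq\n x$, and into $\neg X$ if $p\not\leq x$. In the remaining case $p\leq x\wedge\n x\leq\n t$. Then choose $c\in C$ above $p$, and put $p$ on the side opposite to $c$.

All $e(o)$ are decisive, so $u_X\leq x\wedge t$ and $v_X\leq\n x\wedge t$. If $p\in P$ and $p\leq x$, then $X$ contains $p$ or a member of $C$ above $p$. Hence $u_X=x\wedge t$. In the same way $v_X=\n x\wedge t$. \eop

\head{Theorem 5.1.} For a Kleene algebra $A$ the following are equivalent:
\begin{itemize}
\item[(a)] the lattice of $A$ is algebraic;
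\item[(b)] $A\cong\RS(\Ob,R)$ for a reflexive relation $R$ whose rough sets are closed under arbitrary coordinatewise unions and intersections.
\end{itemize}

\head{Proof.} Lemma 5.1 shows that (a) implies (b), and (F3) gives the converse. \eop

For a finite Kleene algebra let $m(A)=|P|$, the number of join-irreducible elements below $t$. If $A$ is a three-valued {\L}ukasiewicz algebra, this is the number of equivalence classes in the space of \cite{It}, which has at most $2m(A)$ objects. For Kleene algebras the worst case is quadratic.

\head{Theorem 5.2.} Every finite Kleene algebra $A$ with $m(A)=m$ is isomorphic to $\RS(\Ob,R)$, with coordinatewise operations, for a reflexive relation $R$ on at most
\[
m+\max\bigl(m,\lfloor m^2/4\rfloor\bigr)
\]
objects. For every $m\geq1$ there is such an algebra that is not isomorphic to $\RS(\Ob,R)$ for any binary relation on fewer objects.

\head{Proof.} For a finite graph $G$ let $\theta(G)$ be the least number of cliques that cover all edges and all vertices.

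\medskip
\noindent(1) \emph{The upper bound.}

Let $G$ have as vertices the $p\in P$ below $\n t$, two of them being adjacent when their join is decisive. The join of a clique is decisive. Indeed, if it were below neither $x$ nor $\n x$, the clique would contain $p\not\leq x$ and $q\not\leq\n x$, and $p\vee q$ would not be decisive. So there is a cover with at most $\theta(G)$ members. If $G$ has $k$ vertices that are not isolated, (F4) gives
\[
\theta(G)\leq m-k+\lfloor k^2/4\rfloor\leq\max\bigl(m,\lfloor m^2/4\rfloor\bigr).
\]
The second inequality holds because $\lfloor k^2/4\rfloor-k$ is at most $0$ for $k\leq4$ and increases for $k\geq4$. Now apply Lemma 5.1.

\medskip
\noindent(2) \emph{The lower bound.}

Let $G$ be any graph on a set $V$ of $m$ vertices. The maps $V\to\three$ that never give the values $0$ and $1$ to the two ends of an edge form a subalgebra $A_G$ of $\three^V$. Here $t=\n t$ is the constant map $\frac12$. We identify an element below $t$ with its support, so that $[0,t]=\cP(V)$ and $m(A_G)=m$. A subset of $V$ is decisive iff no member of $A_G$ takes both values $0$ and $1$ on it, that is, iff it is a clique.

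Suppose that $A_G\cong\RS(\Ob,R)$, and let $(W,\cO,S)$ be the system of $R$. By Lemma 4.1 and (F1) we may identify $A_G$ with $T(W,\cO,S)$. From $t=\n t$ we get $S=\emptyset$, so $\cO$ contains no singleton. The elements $p_w$ of step (2) in the proof of Theorem 4.1 are cliques of $G$. Every subset of $V$ is a union of them, so for each $i\in V$ we can choose $w_i\in W$ with $p_{w_i}=\{i\}$.

We claim that the cliques $p_w$, for $w$ different from all the $w_i$, cover the edges and the vertices of $G$. Suppose that an edge $\{i,l\}$ lies in no $p_w$. Then each $p_w$ is below $u=V-\{i\}$ or below $v=V-\{l\}$. By the same step (2) there is $x$ with $x\wedge t\leq u$ and $\n x\wedge t\leq v$. This is impossible, because $\{i,l\}$ is decisive. For a vertex $i$, the set
\[
\{w : i\in p_w\}=\{w : p_w\not\leq V-\{i\}\}
\]
belongs to $\cO$ by $(\ast)$. It contains $w_i$, so it contains a second object, and this is none of the chosen ones. The claim follows.

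Hence $|\Ob|\geq|W|\geq m+\theta(G)$. The graph without edges has $\theta(G)=m$, and for $m\geq2$ the balanced complete bipartite graph has $\theta(G)=\lfloor m^2/4\rfloor$. \eop

\end{document}
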